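# Online Conformal Selection with a Single Counter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online conformal selection by an agent that remembers only its *coverage debt*, the running shortfall of successes below the target rate $\phi$. Adaptive Conformal Inference (ACI) keeps this counter to guarantee validity. We ask whether the same counter can also do the learning, with no score function and no statistics about the options. We show that it can, and we determine the price up to logarithmic factors.

With $n$ unstructured arms of known cost, a fixed table indexed by the debt achieves adversarial validity error and stochastic regret $\widetilde O(\sqrt{nT})$ against the cheapest valid arm. Against the optimal stochastic policy, the best simultaneous guarantee is $\widetilde\Theta((nT)^{2/3})$, so randomization in the benchmark changes the exponent. The lower bound combines the monotonicity of the debt with a spanning-forest comparison of Markov chains. We also obtain tight trade-offs for score thresholds, intervals and boxes. In particular, the known $T^{3/4}$ regret bound for success-only threshold calibration can be attained without its margin assumption, and no debt-driven controller improves on it at the same level of validity.

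## 1 Introduction

A platform that probes drivers, or a predictor that reports an interval, wants a cheap selection that succeeds a $\phi$ fraction of the time. Often it learns only whether the selection succeeded. Gollapudi, Kollias, Munagala and Sinop [1] formalized this as *online conformal selection* and asked for two guarantees.

The first is *adversarial validity*. If $Y_t\in\{0,1\}$ indicates success at time $t$, then on every input sequence and every time interval $I$,
$$\Big|\sum_{t\in I}(Y_t-\phi)\Big|\le B .$$
We call $B$ the *validity error*. The second is *stochastic efficiency*: on i.i.d. inputs, the expected cost should have small regret against a valid benchmark that knows the distribution.

Both algorithms in [1] obtain validity from the ACI update [2]. Up to scaling, this update maintains the coverage debt
$$D_1=0,\qquad D_{t+1}=D_t+\phi-Y_t .$$
Their main algorithm uses the debt as a dual variable and learns from confidence bounds stored for every arm. Their lightweight algorithm stores only the debt, which it uses as a score threshold. That algorithm needs nested selections and a margin assumption, and it competes only with a fixed threshold.

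These restrictions suggest that the debt can tune a scalar but cannot search among unrelated options. We ask whether this is true: *how efficient can a controller be if the coverage debt is all it remembers?*

**Memory notion.** A controller is *memoryless* if it draws its action from a distribution $\pi(\cdot\mid D_t)$, using fresh randomness. The table $\pi$ is fixed in advance, but is otherwise arbitrary. Constant-step ACI on a threshold is one example. A controller is *clocked* if its table may also depend on $t$. Neither kind can use cost feedback, so we assume the expected costs are known, as they are for intervals and top-$k$ lists. Some of our results need only their order.

**Algorithmic Idea.** Sort the candidate selection rules by cost and give each one a block of the debt axis. A candidate that under-covers raises the debt, which carries the controller into the next block. A valid candidate, helped by an occasional guaranteed success, lowers the debt, so its block is almost never crossed. The debt therefore records both which candidate is being tested and the evidence against it.

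### 1.1 Our Contributions

**A memoryless algorithm for unstructured arms.** Our Scanning ACI algorithm has regret $O(\epsilon T)$ against the cheapest valid arm, with validity error $\widetilde O(n/\epsilon)$. Balancing the two gives $\widetilde O(\sqrt{nT})$, the classical rate for bandits with unlimited memory [18]. Scanning mixtures of arms gives regret $O(\epsilon T)$ against the optimal stochastic policy, which is the benchmark of [1], with validity error $\widetilde O(n^2/\epsilon^2)$. The constants do not depend on $\phi$.

**A matching lower bound against the optimal stochastic policy.** Our main result, Theorem 3, shows that $n^2/\epsilon^2$ is necessary for every rational $\phi$ and all $n$ above a constant. The best simultaneous guarantee of a memoryless controller is therefore $\widetilde\Theta((nT)^{2/3})$ for $n\le\sqrt T$. At the validity error $O(\sqrt T)$ of [1], the optimal memoryless regret is $\widetilde\Theta(\min\{T,nT^{3/4}\})$, compared with $\widetilde O(\sqrt{nT})$ when memory is unrestricted.

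**Consequences for score thresholds and interval selection.** Against a fixed set from a family, the trade-off is governed by the family's covering and packing numbers (Theorem 4). This lower bound holds for every $\phi$, even for clocked controllers that may output arbitrary sets. Table 1 lists the resulting rates.

**Additional results.** In Appendix A, we remove the Success Margin assumption from the lightweight guarantee of [1]. Our controller needs no cost information and has the optimal regret $\Theta(T/\sqrt B)$ for $B\le T^{2/3}$, up to a constant in this range.

**Table 1.** Rates up to logarithmic factors. The last two columns are matching upper and lower bounds for memoryless controllers. The third column refers to the main algorithm of [1], which stores per-arm statistics, learns the costs, and has $B=O(\sqrt T)$.

| Setting | Benchmark | Regret in [1] | $B$ needed for regret $\epsilon T$ (when $B\le\epsilon T$) | Best $\max\{B,\text{regret}\}$ |
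|---|---|---|---|---|
| $n$ arms | Optimal stochastic policy | $\sqrt{nT}$ | $n^2/\epsilon^2$ | $(nT)^{2/3}$ |
| $n$ arms | Cheapest valid arm | $\sqrt{nT}$ | $n/\epsilon$ | $\sqrt{nT}$ |
| Thresholds | Optimal stochastic policy | $T^{2/3}$ | $\epsilon^{-4}$ | $T^{4/5}$ |
| Thresholds | Cheapest valid threshold | $T^{2/3}$ | $\epsilon^{-2}$ | $T^{2/3}$ |
| Intervals | Shortest valid interval | $T^{3/4}$ | $\epsilon^{-3}$ | $T^{3/4}$ |

### 1.2 Related Work

The closest result is Theorem 4 of [1], which gives regret $O(T^{3/4})$ for threshold ACI under margin and Lipschitz assumptions. We take the model and the boundary actions from that paper, and the telescoping proof of validity from [2]. The error integrator of [3] also sets a threshold as a nonlinear function of the debt, with the aim of coverage. Efficiency under richer feedback is studied in [6, 7].

Two recent papers study the price of pathwise coverage. Gui, Barber and Ma [4] show that ACI with step sizes $\eta_t$ disagrees with an oracle on order $\sum_t\sqrt{\eta_t}$ rounds, and that a method storing past scores does better. Their ACI bound concerns one update rule, whereas our threshold lower bound covers every function of the debt and time, and applies to signed cost regret. Liu [5] gives optimal controllers for a hard miscoverage quota. They choose a miscoverage *probability* from the debt and time, and convert it to a set using the true distribution or stored scores. Our controllers have neither.

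Learning with finite memory goes back to Hellman and Cover [8, 9]; see [11] for a survey and [12] for bandits with a constant number of words. In that literature the designer chooses how the memory is updated, while here the update is prescribed. Leighton and Rivest [10] used the Markov chain tree theorem to show that estimating a probability to accuracy $\epsilon$ takes $\Omega(\epsilon^{-2})$ states, and our forest argument follows their approach. Theorem 3 does not follow from their bound, because a controller need not estimate the optimal mixing weight. Playing one arm at high debt and another at low debt finds that weight automatically.

Trying candidates in a predetermined order until one works is an old idea in infinite-armed bandits [13] and adaptive stabilization [14]. Our analysis of the scan uses Kingman's queueing bound [15]. The occupation estimate in Theorem 4 is a discrete analogue of Krylov's estimate for controlled diffusions [17].

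## 2 Memoryless Conformal Selection with Bandit Feedback

### 2.1 The Multi-armed Bandit Model

There are $n$ arms with known costs $c_i\in[0,1]$. At each time $t\le T$, where $T\ge2$, the input specifies which arms succeed. The controller plays an arm $i_t$ and sees its success bit $Y_t$. As in [1], an arm $i_{\min}$ has cost $0$ and always fails, and an arm $i_{\max}$ has cost $1$ and always succeeds. We write $\alpha=1-\phi$. The table may depend on $\phi$, $T$ and the costs.

**Conformal Validity.** The controller has validity error $B$ if the inequality in Section 1 holds with probability one, for every input sequence and every interval $I\subseteq[1,T]$. In particular, $|D_t|\le B$ for $t\le T+1$.

**Efficiency.** For i.i.d. inputs, let $p_i$ be the success probability of arm $i$. We extend $c$ and $p$ linearly to distributions $\beta$ over arms, and call $\beta$ *valid* if $p(\beta)\ge\phi$. The two benchmarks are
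$$C^*=\min\{c(\beta):p(\beta)\ge\phi\},\qquad C^\circ=\min\{c_i:p_i\ge\phi\}.$$
The regret against $C\in\{C^*,C^\circ\}$ is $R=\mathbf E\sum_{t\le T}(c_{i_t}-C)$.

Define the *gap* of arm $i$ as $g_i=(c_i-C)-(p_i-\phi)$. Since $\mathbf E D_{T+1}=\mathbf E\sum_{t\le T}(\phi-p_{i_t})$, we have
$$\mathbf E\sum_{t\le T}g_{i_t}=R+\mathbf E D_{T+1}\le R+B. \tag{1}$$
Our lower bounds for regret $\epsilon T$ assume $B\le\epsilon T$. A much larger validity error would allow a controller to offset its regret by under-covering.

### 2.2 The Scanning ACI Algorithm

The algorithm takes a parameter $\epsilon\in(0,1)$ and a list $\beta_1,\dots,\beta_N$ of distributions over arms, sorted so that $c(\beta_1)\le\dots\le c(\beta_N)$. Set the block width to $w=1+\epsilon^{-1}\ln(T/\epsilon)$. At each time $t$:

1. **Boundary Rule.** If $D_t\le0$, play $i_{\min}$. If $D_t>Nw$, play $i_{\max}$.
2. **Table Lookup.** Otherwise let $k=\lceil D_t/w\rceil$. Play $i_{\max}$ with probability $\epsilon$, and an arm drawn from $\beta_k$ with probability $1-\epsilon$.
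3. **Debt Update (ACI).** Set $D_{t+1}=D_t+\phi-Y_t$.

### 2.3 Adversarial Conformal Validity

**Theorem 1.** *Scanning ACI has validity error $Nw+1$.*

*Proof.* The debt can fall only when it is positive, and can rise only when it is at most $Nw$. It therefore stays in $[-\alpha,Nw+\phi]$, an interval of length $Nw+1$. The sum of $Y_t-\phi$ over a time interval is the difference of two values of the debt. ∎

### 2.4 Stochastic Efficiency

**Theorem 2.** *On i.i.d. inputs, if $\beta_k$ is valid, then Scanning ACI satisfies $\mathbf E\,c_{i_t}\le c(\beta_k)+2\epsilon$ at every time $t\le T$.*

The proof uses the following form of Kingman's bound.

**Lemma 1.** *Let $0\le u<v\le\infty$. Suppose that, on an i.i.d. input, a memoryless controller fails with probability at most $(1-\epsilon)\alpha$ whenever $D_t\in(u,v]$.*

*(a) If $v<\infty$, then $\Pr[\max_{t\le T}D_t>v]\le Te^{-\epsilon(v-u-1)}$.*

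*(b) If $v=\infty$, then $\mathbf E(D_t-u)^+\le1+1/\epsilon$ for every $t$.*

*Proof.* Generate the debt from independent uniform variables $U_t$ on $[0,1]$, declaring a failure when $U_t$ is at most the failure probability at $D_t$. Let $\xi_t=\mathbf 1\{U_t\le(1-\epsilon)\alpha\}-\alpha$. Since $(1-\epsilon)(e^\epsilon-1)\le\epsilon$,
$$\mathbf E e^{\epsilon\xi_t}\le e^{-\epsilon\alpha}(1+\epsilon\alpha)\le1 .$$

Set $Z_1=0$ and $Z_{t+1}=(Z_t+\xi_t)^+$. Then $Z_t$ is the largest partial sum of $\xi_{t-1},\xi_{t-2},\dots,\xi_1$, including the empty sum. The maximal inequality for nonnegative supermartingales gives $\Pr[Z_t\ge z]\le e^{-\epsilon z}$.

We claim that $D_t\le u+1+Z_t$ up to and including the first time the debt exceeds $v$. If $D_t\le u$, then $D_{t+1}\le u+1$. If $D_t\in(u,v]$, then $D_{t+1}\le D_t+\xi_t$. The claim follows by induction. A union bound gives (a), and integrating the tail of $Z_t$ gives (b). ∎

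*Proof of Theorem 2.* On the block $((k-1)w,kw]$, the failure probability is at most $(1-\epsilon)\alpha$. By Lemma 1(a), $\Pr[D_t>kw]\le Te^{-\epsilon(w-1)}=\epsilon$. When $D_t\le kw$, the ordering of the list bounds the conditional expected cost by $c(\beta_k)+\epsilon$. Otherwise the cost is at most $1$. ∎

**Corollary 1.** *There are memoryless controllers with*

*(a) regret at most $2\epsilon T$ against $C^\circ$ and validity error $O(n\epsilon^{-1}\log(T/\epsilon))$;*

*(b) regret at most $3\epsilon T$ against $C^*$ and validity error $O(n^2\epsilon^{-2}\log(T/\epsilon))$.*

*Proof.* For (a), list the arms. This uses only the order of their costs.

For (b), list all mixtures of two arms whose weights are multiples of $1/\lceil1/\epsilon\rceil$. There are $O(n^2/\epsilon)$ of them. The linear program for $C^*$ has an optimal solution supported on at most two arms. Rounding its weights in favor of the arm with the larger success probability gives a valid listed mixture of cost at most $C^*+\epsilon$. Now apply Theorems 1 and 2. ∎

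### 2.5 Optimality Against the Stochastic Benchmark

The list in Corollary 1(b) looks wasteful, since it tests every pair of arms at every mixing weight. Our main result shows that no table does substantially better.

**Theorem 3.** *Let $\phi\in(0,1)$ be rational. There are constants $n_0,\epsilon_0,\gamma>0$, depending only on $\phi$, such that for every $n\ge n_0$ there are $n$ arm costs with the following property. Let $\epsilon\le\epsilon_0$ and $1\le B\le\epsilon T$. If a memoryless controller has validity error $B$, and regret at most $\epsilon T$ against $C^*$ on every i.i.d. input, then*
$$B\ge\gamma\,n^2/\epsilon^2 .$$

Rationality excludes a hidden clock: for irrational $\phi$, the exact value of $D_t$ determines $t$.

The proof uses about $1/\epsilon$ levels of instances, with about $n^2$ possible optimal pairs at each level. Raising the success probabilities can only lower the debt, which limits how much different levels can share one part of the table. Within a level, a stretch of about $1/\epsilon$ debt values can serve only a constant number of pairs. The three factors multiply.

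#### 2.5.1 Proof of Theorem 3

We use the following standard formula.

**Claim 1** ([16, Chapter 6, Lemma 3.3]). *Consider a finite Markov chain on $W\cup O$, where the states of $O$ are absorbing and $O$ is reachable from every state of $W$. A forest is a map $f:W\to W\cup O$ with no cycles, and its weight is $\prod_{y\in W}P(y,f(y))$. The probability of absorption at $o$, starting from $z\in W$, is the total weight of the forests in which the path from $z$ ends at $o$, divided by the total weight of all forests.*

**The instances.** Write $\phi=a/b$ with integers $0<a<b$, and set
$$\sigma=\frac{\min\{\phi,\alpha\}}5,\qquad K=\ln\frac{48}\sigma,\qquad L=\Big\lfloor\frac{\sigma^2}{96K\epsilon}\Big\rfloor,\qquad \Delta=\frac\sigma L,\qquad m=\Big\lfloor\frac{n-2}2\Big\rfloor .$$
Choose $\epsilon_0$ small enough that $L\ge48b/\sigma$ and $K\epsilon\le\sigma/240$.

For each $s=0,\dots,m-1$, there is a *cheap* arm of cost $\phi-4\sigma+s\sigma/m$ and an *expensive* arm of cost $\phi+s\sigma/m$. The remaining arms are $i_{\min}$, $i_{\max}$ and, if $n$ is odd, a copy of $i_{\max}$.

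For $0\le\ell\le L$, let $h_\ell=\sigma+\ell\Delta$. The base instance $p^\ell$ gives each cheap or expensive arm $k$ success probability $c_k+h_\ell$. For $\ell<L$, a cheap arm $i$ and an expensive arm $j$, the instance $p^{\ell ij}$ is obtained from $p^\ell$ by adding $\Delta$ to the probabilities of $i$ and $j$. Thus, coordinatewise,
$$p^\ell\le p^{\ell ij}\le p^{\ell+1}. \tag{2}$$
In all these instances, cheap arms have $\phi-p_k\in[\sigma,3\sigma]$ and expensive arms have $p_k-\phi\in[\sigma,3\sigma]$. In particular, these probabilities lie in $[2\sigma,1-2\sigma]$.

Under $p^{\ell ij}$, every arm satisfies $c_k\ge p_k-h_{\ell+1}$, with equality for $i$ and $j$. Mixing these two arms shows that $C^*=\phi-h_{\ell+1}$. Hence $g_i=g_j=0$, and every other gap is at least $\Delta$. By (1),
$$\sum_{t\le T}\Pr[i_t\notin\{i,j\}]\le2\epsilon T/\Delta. \tag{3}$$

**The debt chain.** Change the table to play $i_{\max}$ at debts above $B$ and $i_{\min}$ at debts below $-B$. This does not affect the first $T$ rounds. Now let the controller run forever.

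The scaled debt $X_t=bD_t$ is a Markov chain on $\mathbb Z$ started at $0$. Write $\pi_k(x)$ for the probability of playing $k$ at state $x$, and let $q(x)=\sum_k\pi_k(x)p_k$. The chain moves to $x+a-b$ with probability $q(x)$, and to $x+a$ otherwise. It stays in $\mathcal X=\mathbb Z\cap[-b(B+1),b(B+1)]$, and $|\mathcal X|\le5bB$.

Let $\theta=K/T$. Since $T\ge1/\epsilon$, we have $\theta\le K\epsilon\le1/2$. Define the occupation measure
$$\mu(x)=\sum_{t\ge1}\theta(1-\theta)^{t-1}\Pr[X_t=x],$$
and let $F$ be its distribution function. If the chain is killed with probability $\theta$ before each move, then $\mu$ is the law of its final state. Subscripts on $\mu$ and $F$ indicate the instance.

A *window* is a set of $L$ consecutive integers that meets $\mathcal X$. Every state of $\mathcal X$ lies in exactly $L$ windows. The number $M$ of windows satisfies
$$M\le5bB+L,\qquad \theta M\le5bK\epsilon+KL\epsilon\le\sigma b/24. \tag{4}$$

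The first lemma compares different levels.

**Lemma 2.** *For every window $W=\{u,\dots,v\}$,*
$$\mu_{\ell ij}(W)\le\mu_\ell(W)+F_{\ell+1}(v)-F_\ell(v).$$

*Proof.* Let $p\le p'$, and drive their chains $X$ and $X'$ by common uniform variables. We show by induction that $X'_t\le X_t$. If the two states are equal, a success for $X$ implies a success for $X'$. If they are unequal, then $X'_t\le X_t-b$, because both are congruent to $a(t-1)$ modulo $b$. In that case
$$X'_{t+1}\le X'_t+a\le X_t+a-b\le X_{t+1}.$$
By (2), it follows that $F_\ell\le F_{\ell ij}\le F_{\ell+1}$. Therefore $\mu_{\ell ij}(W)\le F_{\ell+1}(v)-F_\ell(u-1)$, which is the stated bound. ∎

The second lemma says that, within a window, one measure of bounded mass dominates all instances of a level.

**Lemma 3.** *For every $\ell<L$ and every window $W$, there is a measure $\nu$ on $W$ of total mass at most $3(b+1)$ such that*
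$$\mu_{\ell ij}(x)\le\mu_{\ell ij}(W)\,\nu(x)\qquad\text{for all } i,j \text{ and } x\in W.$$

*Proof.* A visit to $W$ begins at one of its lowest $a$ states, at one of its highest $b-a$ states, or at the initial state $0$. Let $E\subseteq W$ be the set of these entrance states, so that $|E|\le b+1$.

For $z\in E$, let $H(z,x)$ be the probability that the chain started at $z$ is killed at $x$ before leaving $W$. Since $H(z,W)\ge\theta$, we may normalize it as $\bar H(z,x)=H(z,x)/H(z,W)$. Let $V(z)$ be the expected number of visits to $W$ by the killed chain that begin at $z$. The Markov property gives
$$\mu(x)=\sum_{z\in E}V(z)H(z,x)\qquad(x\in W).$$
In particular, $V(z)H(z,W)\le\mu(W)$ for each $z$, and hence
$$\mu(x)\le\mu(W)\sum_{z\in E}\bar H(z,x). \tag{5}$$

Apply Claim 1, with one absorbing state for killing at each $x\in W$ and one for leaving $W$. The moves from $y$ have probabilities
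$$\theta,\qquad(1-\theta)\sum_k\pi_k(y)p_k,\qquad(1-\theta)\sum_k\pi_k(y)(1-p_k).$$
Passing from $p^\ell$ to $p^{\ell ij}$ changes each of these by a factor of at most $1+\Delta/(2\sigma)=1+1/(2L)$ in either direction. A forest has $L$ edges, so its weight changes by a factor of at most $\sqrt e$.

By Claim 1, $\bar H(z,x)$ is a ratio of two sums of forest weights. Thus $\bar H_{\ell ij}\le e\,\bar H_\ell$. In view of (5), the measure $\nu=e\sum_{z\in E}\bar H_\ell(z,\cdot)$ has the required properties. ∎

The third lemma says that an efficient controller must play both optimal arms in the *same* windows. This is why the bound counts pairs of arms. Under $p^{\ell ij}$, let $f_k(W)=\sum_{x\in W}\mu(x)\pi_k(x)$. We say that $W$ *serves* $(\ell,i,j)$ if $\mu(W)>0$ and both $f_i(W)$ and $f_j(W)$ are at least $\mu(W)/8$.

**Lemma 4.** *For every $(\ell,i,j)$, the sum of $\mu_{\ell ij}(W)$ over the windows that serve it is at least $L/2$.*

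*Proof.* Let $\rho(W)=\mu(W)-f_i(W)-f_j(W)$ be the mass on other arms. By (3),
$$\frac1L\sum_W\rho(W)\le\theta\cdot\frac{2\epsilon T}\Delta+(1-\theta)^T\le\frac{2K\epsilon L}\sigma+e^{-K}\le\frac\sigma{24}. \tag{6}$$

Next we bound the net drift in a window,
$$J(W)=\sum_kf_k(W)(\phi-p_k)=\sum_{x\in W}\mu(x)(\phi-q(x)).$$
For $W=\{u,\dots,v\}$, let $\psi(x)=\min\{v,\max\{u,x\}\}$. If $P$ is the transition kernel of $X$, then $\mu=\theta\delta_0+(1-\theta)\mu P$. Therefore
$$\Big|\sum_x\mu(x)(P\psi-\psi)(x)\Big|=\frac\theta{1-\theta}\Big|\sum_x\mu(x)\psi(x)-\psi(0)\Big|\le2\theta L .$$

We have $(P\psi-\psi)(x)=b(\phi-q(x))\mathbf 1\{x\in W\}$ unless $x$ is at distance less than $b$ from $u$ or $v$. In that exceptional case, the two sides differ by at most $b$. Each state is exceptional for at most $4b$ windows. Summing over windows, and using (4) and $L\ge48b/\sigma$, we get
$$\sum_W|J(W)|\le\frac{2\theta LM}b+4b\le\frac{\sigma L}6. \tag{7}$$

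Now suppose $f_j(W)<\mu(W)/8$. Suppressing the argument $W$,
$$J\ge\sigma f_i-3\sigma f_j-\rho=\sigma\mu-4\sigma f_j-(1+\sigma)\rho\ge\frac{\sigma\mu}2-2\rho .$$
If $f_i(W)<\mu(W)/8$, the same lower bound holds for $-J$. So every window that does not serve $(\ell,i,j)$ satisfies
$$\mu(W)\le\frac2\sigma\big(|J(W)|+2\rho(W)\big).$$
By (6) and (7), these windows have total mass at most $\frac2\sigma\big(\frac{\sigma L}6+\frac{\sigma L}{12}\big)=\frac L2$. The total mass of all windows is $L$. ∎

**Bounding the validity error.** Let $Q=24(b+1)$. Fix $\ell$ and $W$, and take $\nu$ from Lemma 3. If $W$ serves $(\ell,i,j)$, then $\sum_{x\in W}\nu(x)\pi_k(x)\ge1/8$ for both $k=i$ and $k=j$. These quantities sum over $k$ to at most $3(b+1)$, so at most $Q$ arms meet the condition. Hence $W$ serves at most $Q^2$ pairs at level $\ell$.

Sum Lemma 4 over all $Lm^2$ instances and apply Lemma 2:
$$\frac{m^2L^2}2\le Q^2\sum_W\sum_{\ell=0}^{L-1}\Big(\mu_\ell(W)+F_{\ell+1}(\max W)-F_\ell(\max W)\Big)\le Q^2(L^2+M).$$
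The last step uses $\sum_W\mu_\ell(W)=L$ and telescopes over $\ell$.

By (4), the right side is at most $Q^2(2L^2+5bB)$. Take $n_0=6Q+2$, so that $m\ge3Q$ and $2Q^2\le m^2/4$. Then
$$B\ge\frac{m^2L^2}{20\,bQ^2}=\Omega\Big(\frac{n^2}{\epsilon^2}\Big).$$
This proves Theorem 3. ∎

### 2.6 Optimality Against a Fixed Set

We now let the arms be the measurable subsets of a probability space $(\mathcal Y,\mathrm{vol})$. A set $S$ costs $\mathrm{vol}(S)$ and succeeds when it contains the hidden point $y_t$. The benchmark is the infimum of the volumes of valid sets in a family $\mathcal C$ that contains $\mathcal Y$. We use two measures of the size of $\mathcal C$.

- The covering number $\mathcal N(\epsilon)$ is the length of the shortest list of sets such that every $S\in\mathcal C$ lies inside a listed set of volume at most $\mathrm{vol}(S)+\epsilon$.
- The packing number $\mathcal P(\delta)$ is the largest number of sets in $\mathcal C$ with volumes in $[\phi/4,\phi/2]$ whose pairwise symmetric differences have volume greater than $\delta$.

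**Theorem 4.** *Let $\phi\in(0,1)$.*

*(a) There is a memoryless controller with regret at most $3\epsilon T$ and validity error $O(\mathcal N(\epsilon)\epsilon^{-1}\log(T/\epsilon))$.*

*(b) If a clocked controller has validity error $B\in[1,\epsilon T]$, and regret at most $\epsilon T$ on every i.i.d. input, then*
$$B\ge\frac{\phi^2\alpha}{204}\cdot\frac{\mathcal P(16\epsilon/\phi)}\epsilon .$$

*Proof.* For (a), run Scanning ACI on the covering list, noting that a superset of a valid set is valid.

For (b), we show that each set in a packing needs its own large share of the table. Fix a set $A$ in a packing at distance $16\epsilon/\phi$, and let $v=\mathrm{vol}(A)$. Draw the inputs with density $\phi/v\in[2,4]$ on $A$, and density $\alpha/(1-v)\in[\alpha,1-\phi/2]$ outside $A$. Then $p(A)=\phi$, and every measurable set $S$ satisfies
$$(\mathrm{vol}(S)-v)-(p(S)-\phi)\ge\frac\phi2\,\mathrm{vol}(S\triangle A),\qquad|p(S)-\phi|\le4\,\mathrm{vol}(S\triangle A).$$
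The first inequality shows that the benchmark equals $v$. By (1), the played sets $S_t$ satisfy $\sum_t\mathbf E\,\mathrm{vol}(S_t\triangle A)\le4\epsilon T/\phi$.

Let $G_A=\{S:\mathrm{vol}(S\triangle A)\le8\epsilon/\phi\}$, and let $q_t$ be the success probability at time $t$ given $D_t$. Markov's and Jensen's inequalities give
$$\sum_{t\le T}\Pr[S_t\in G_A]\ge\frac T2,\qquad\sum_{t\le T}\mathbf E|q_t-\phi|\le\frac{16\epsilon T}\phi. \tag{8}$$

**The debt spreads out.** Take an independent second run on the same distribution, marked with primes, and let $Z_t=D_t-D'_t$. If $Z_t\ne0$, the conditional expected increase of $|Z_t|$ is at least $-|q_t-q'_t|$, by convexity. If $Z_t=0$, it equals $q_t(1-q'_t)+q'_t(1-q_t)$, which is $1$-Lipschitz in each argument. In both cases, the increase is at least
$$2\phi\alpha\,\mathbf 1\{Z_t=0\}-|q_t-\phi|-|q'_t-\phi| .$$
Sum over $t$, and use (8) and $|Z_{T+1}|\le2B\le2\epsilon T$. This yields
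$$\sum_{t\le T}\sum_x\Pr[D_t=x]^2=\sum_{t\le T}\Pr[Z_t=0]\le\frac{17\epsilon T}{\phi^2\alpha}. \tag{9}$$

**Counting table entries.** At time $t$, the debt lies in $(\phi(t-1)+\mathbb Z)\cap[-B,B]$, which has at most $3B$ elements. Summing over these entries, the Cauchy–Schwarz inequality with (8) and (9) gives
$$\frac{T^2}4\le\Big(\sum_{t,x}\Pr[D_t=x]\,\pi_t(G_A\mid x)\Big)^2\le\frac{17\epsilon T}{\phi^2\alpha}\sum_{t,x}\pi_t(G_A\mid x).$$
So $G_A$ receives total weight at least $\phi^2\alpha T/(68\epsilon)$ in the table. The classes $G_A$ are disjoint as $A$ ranges over the packing, and the total weight of all entries is at most $3BT$. This proves (b). ∎

Theorem 4(b) also shows that Corollary 1(a) is tight. Take the $n\ge3$ arms to be $\emptyset$, $\mathcal Y$, and $n-2$ independent events of volume $\phi/2$. The events have pairwise symmetric differences of volume at least $\phi/2$. Hence $B=\Omega(n/\epsilon)$ whenever $\epsilon<\phi^2/32$.

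### 2.7 Instantiations: Score Thresholds and Intervals

In the lower bounds below, $\epsilon$ is at most a small constant and $1\le B\le\epsilon T$.

#### 2.7.1 Scoring Rules with a Scalar Threshold

Normalize the thresholds to $[0,1]$. Each input has a hidden value $y\in(0,1]$, and the threshold $\tau$ succeeds when $\tau\ge y$. We take its cost to be $\tau$. Appendix A treats unknown costs.

**Corollary 2.** *For memoryless controllers, the validity error needed for regret $\epsilon T$ is*

*(a) $\Theta(\epsilon^{-2})$ against the cheapest valid threshold;*

*(b) $\widetilde\Theta(\epsilon^{-4})$ against the optimal stochastic policy, when $\phi$ is rational.*

*Proof.* In (a), the upper bound is Theorem 5 in Appendix A. The lower bound is Theorem 4(b) for the sets $[0,\tau]$, which have $\mathcal P(\delta)=\Omega(1/\delta)$.

In (b), the upper bound is Corollary 1(b) on a grid of $O(1/\epsilon)$ thresholds. Rounding a threshold up to the grid preserves its successes and costs $O(\epsilon)$.

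For the lower bound in (b), take $m=L$ in Section 2.5.1. Consecutive costs in each group then differ by $\Delta$, so in every instance the success probability is nondecreasing in the cost. Each instance is therefore realized by a hidden value supported on the arm costs, with $\Pr[y\le c_k]=p_k$. Rounding a played threshold down to an arm cost leaves its feedback unchanged and does not raise its cost. The proof of Theorem 3 uses the controller's guarantees only on these instances, so it gives $B=\Omega(L^4)=\Omega(\epsilon^{-4})$. ∎

The hard distributions in (a) have densities between $\alpha$ and $4$, so they satisfy both the Success Margin and Cost Lipschitz assumptions of [1]. Setting $B=\Theta(\sqrt T)$ shows that the $T^{3/4}$ bound in [1, Theorem 4] is optimal among all clocked controllers, under the assumptions made there.

#### 2.7.2 Interval Selection

**Corollary 3.** *Fix $d\ge1$. Against the smallest valid axis-parallel box in $[0,1]^d$, the validity error needed for regret $\epsilon T$ is $\widetilde\Theta(\epsilon^{-(2d+1)})$, for both memoryless and clocked controllers. For intervals it is $\widetilde\Theta(\epsilon^{-3})$.*

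*Proof.* Rounding the $2d$ faces of a box outward to a grid gives $\mathcal N(\epsilon)=O(\epsilon^{-2d})$, with a list consisting of boxes.

For the packing, start with the centered cube of volume $\phi/3$. Move each face independently by a multiple of $C\delta$, up to a small constant distance. The volumes stay in $[\phi/4,\phi/2]$. The symmetric difference of two distinct boxes contains a slab of thickness at least $C\delta$ and constant cross-section. For a sufficiently large constant $C$, this gives $\mathcal P(\delta)=\Omega(\delta^{-2d})$. Now apply Theorem 4. ∎

## 3 Conclusion

The counter that certifies validity is enough to learn among unstructured options, and scanning the candidates in order of cost is a nearly optimal way to use it. Several questions remain. Theorem 4 allows a clock but Theorem 3 does not, and we do not know the optimal clocked rate against the stochastic benchmark. One extra bit of memory already invalidates the coupling in Lemma 2, so it is natural to ask whether a constant number of bits restores the $\sqrt T$ rate for a fixed number of arms. Finally, except in Corollary 2(a), our upper and lower bounds differ by a logarithmic factor.

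## Appendix A. Scoring Rules without a Success Margin

**Setting.** Consider the threshold model of Section 2.7.1, now with an unknown nondecreasing expected cost $c(\tau)$ and no cost feedback. Let $\tau^*$ be the smallest threshold with $\Pr[y\le\tau^*]\ge\phi$. We keep the Cost Lipschitz assumption of [1], namely $c(\tau)-c(\tau^*)\le\kappa(\tau-\tau^*)$ for $\tau>\tau^*$. The distribution of $y$ is arbitrary.

As observed in [1], ordinary ACI can have linear regret if the success probability is flat to the right of $\tau^*$. An occasional guaranteed success supplies the missing drift.

**The algorithm.** Fix $\eta\in(0,1)$. If $D_t\le0$, play $\tau_t=0$. Otherwise, play $\tau_t=1$ with probability $\sqrt\eta$, and $\tau_t=\min\{\eta D_t,1\}$ with the remaining probability.

**Theorem 5.** *This controller has validity error $1/\eta+1$. On i.i.d. inputs, at every time $t$,*
$$\mathbf E\big(c(\tau_t)-c(\tau^*)\big)^+\le3\kappa\sqrt\eta .$$

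*Proof.* The debt stays in $[-\alpha,1/\eta+\phi]$, which gives validity as in Theorem 1.

Let $u=\tau^*/\eta$. Whenever $D_t>u$, the failure probability is at most $(1-\sqrt\eta)\alpha$. Lemma 1(b) with $\epsilon=\sqrt\eta$ gives
$$\mathbf E(\tau_t-\tau^*)^+\le\sqrt\eta+\eta\,\mathbf E(D_t-u)^+\le\sqrt\eta+\eta\big(1+\eta^{-1/2}\big)\le3\sqrt\eta .$$
The monotonicity and Lipschitz assumptions on the cost complete the proof. ∎

Taking $\eta=T^{-1/2}$ gives validity error $O(\sqrt T)$ and regret $O(T^{3/4})$, as in [1], with no margin or continuity assumption on the success probability. Taking $\eta=T^{-2/3}$ makes both quantities $O(T^{2/3})$. By Corollary 2(a), both guarantees are optimal up to constant factors.
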